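# Linear-size exact semidefinite relaxations for well-conditioned rotation problems on chains, grids and bounded-degree planar graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider minimizing a sum of polynomial costs of fixed degree, attached to the vertices and edges of a graph whose $n$ vertices carry rotation matrices of fixed size. Saunderson, Parrilo and Willsky gave a semidefinite relaxation that is exact for linear costs in the relative rotations along a tree. Beyond trees, guarantees of exactness usually assume low noise. We replace that assumption by a bound on a condition number, which compares the costs at a vertex with the quadratic growth of the objective around its minimizer.**

**For every such bound, on chains, grids and bounded-degree planar graphs, an explicit semidefinite program of size $O(n)$ recovers the global minimizer exactly. On graphs of bounded treewidth, a program of polynomial size is exact with high probability for arbitrary bounded costs, after a Gaussian perturbation of inverse polynomial size. Both results apply to discrete-time filtering on $SO(d)$. Some restriction on the data is necessary: with twelve or more time steps, no semidefinite relaxation with data-independent constraints is exact for all filtering problems.**

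## I. INTRODUCTION

Let $G=(V,E)$ be a graph on $n$ vertices, and let $\mathcal E$ consist of its edges and its one-element vertex sets. Fix $d\ge2$ and $D\ge 2$. We study the problem

$$\min_{R\in SO(d)^V}F(R),\qquad F=\sum_{e\in\mathcal E}f_e, \tag{1}$$

where $f_e$ is a polynomial of degree at most $D$ in each $R_i$ with $i\in e$. The main example is discrete-time filtering, in which $G$ is a chain and

$$F=-\sum_{t=0}^{T-1}w_t\operatorname{tr}(R_t^TR_{t+1})-\sum_{t=0}^T\langle A_t,R_t\rangle,\qquad w_t>0,\quad A_t\in\mathbb R^{d\times d}. \tag{2}$$

The same cost on a grid describes the denoising of a field of orientations.

Saunderson, Parrilo and Willsky [1] proved that their $SO(d)$-based relaxation is exact when the cost is linear in the relative rotations along a tree. This does not cover (2), because the vertex terms act as edges to a reference vertex and create cycles. In their experiments on (2) the relaxation is often exact, but less often for long chains. Other guarantees, such as [2], [3], [4], require measurements that are close to being consistent. We ask which instances of (1) a small semidefinite program solves exactly when no such assumption is made.

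### A. Well-conditioned problems

Let $R^\star$ be a minimizer and $F^\star=F(R^\star)$. Let $\mu\ge 0$ be the largest number such that

$$F(R)-F^\star\ge\mu\sum_{i\in V}|R_i-R_i^\star|^2\quad\text{for all }R, \tag{3}$$

where $|\cdot|$ is the Frobenius norm. The *condition number* of (1) is

$$\kappa=\Lambda/\mu,\qquad\text{where}\quad \Lambda=\max_{i\in V}\sum_{e\ni i}\|f_e\|_\infty .$$

It is finite exactly when the minimizer is unique and has a positive definite Hessian. A bound on $\kappa$ does not force the measurements to be consistent. Indeed, adding the affine function $\gamma|R_i-R_i^\star|^2$ at each vertex turns any instance into one with $\kappa\le\Lambda/\gamma+4d$, whatever the value of $n$.

Our main result, Theorem 1, concerns the sparse moment relaxations of [5], [6]. On a chain it says that order $O(\kappa^{7/2})$ is exact, *independently of $n$*. For each bound on $\kappa$, it gives exact relaxations of size $O(n)$ on lattices of fixed dimension and on bounded-degree graphs that exclude a fixed minor. The treewidth of these graphs is unbounded.

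Finite convergence of the dense moment hierarchy under second-order conditions is due to Marshall [7] and Nie [8], without a bound on the order. The exact order is also the subject of the recent preprint [9], whose full text we have not been able to consult. For the sparse hierarchy, the closest results are those of Nie, Qu, Tang and Zhang [10], who characterize tightness, and of Korda, Magron and Ríos-Zertuche [11], who prove convergence rates for the optimal value. Neither bounds the order needed for exactness on nonconvex problems such as (2).

Our proof combines several known tools: polynomial kernels, as used by Fang and Fawzi [12] and in [11]; splitting by partial minimization [13]; splitting of sparse positive semidefinite matrices [14]; and Baker's deletion technique [15], which was applied to stable discrete problems in [16]. The new step is to write each partial minimum as a quadratic form in $R-R^\star$ and to smooth only its coefficients. This preserves the zero at $R^\star$. The smoothed terms also cancel exactly between neighboring bags, so no error accumulates along the graph.

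### B. Randomly perturbed problems

For random data, and for costs that involve only relative rotations with one vertex held fixed, $\kappa$ typically grows with $n$. Theorem 2 treats these cases on graphs of bounded treewidth, in the model of smoothed analysis [17]. Suppose that arbitrary costs with $\Lambda\le1$ receive Gaussian linear perturbations of size $\sigma$. Then a relaxation of size polynomial in $n/(\sigma\delta)$ is exact with probability at least $1-\delta$. The theorem also covers the random filtering problems tested in [1].

### C. Limits for discrete-time filtering

The joint attitude and spin-rate problem of [1] has a semidefinite reformulation that is valid for all data. Theorem 3 shows that (2) has none, of any size, when $T\ge11$. The proof uses Scheiderer's obstruction [18]. Theorem 4 shows that, already for $T=11$, the order of the moment relaxation must grow at least like $\sqrt\kappa$ in the worst case.

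### D. Notation

For a tuple of matrices $z=(z_i)$ we write $|z|^2=\sum_i|z_i|^2$, we write $z_S$ for its restriction to $S$, and we write $\operatorname{sk}z$ for the tuple of skew-symmetric parts. For a tuple of rotations $y$ we put $\phi(y)=(y_i-I)_i$. Orthogonality gives

$$\phi_i+\phi_i^T=-\phi_i^T\phi_i . \tag{4}$$

The space $\mathcal P_k(B)$ consists of the functions on $SO(d)^B$ given by polynomials of degree at most $k$ in each matrix. The cone $\Sigma_k(B)$ consists of the sums of squares of such functions. Both are invariant under left and right translations. Integrals over rotations use Haar probability measure. The positive constants $C$ and $c$ depend only on $d$ and $D$, and may change from line to line.

### E. Outline

Section II defines the relaxations and the smoothing operator. Section III proves the main theorem, Section IV treats random perturbations, and Section V proves the lower bounds. Three lemmas are proved in the appendix.

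## II. SPARSE SEMIDEFINITE RELAXATIONS

### A. The relaxations

Let $\mathcal B$ be a family of subsets of $V$, called *bags*, such that every $e\in\mathcal E$ lies in a bag. For $2k\ge D$ the relaxation of order $k$ is

$$\min_\ell\ \ell(F)\quad\text{s.t.}\quad \ell(1)=1,\quad \ell(p^2)\ge0\ \text{ for all }B\in\mathcal B,\ p\in\mathcal P_k(B), \tag{5}$$

where $\ell$ is a linear functional on $\sum_B\mathcal P_{2k}(B)$. This is a semidefinite program with one block, of size at most $(k+1)^{d^2|B|}$, for each bag. Its *size* is the sum of the block sizes. Its constraints do not depend on $F$.

We call (5) *exact* if its value is $F^\star$ and every optimal $\ell$ satisfies $\ell(R_i)=R_i^\star$ for all $i$. It suffices that, for some $\beta>0$,

$$F-F^\star-\beta|R-R^\star|^2\in\sum_{B\in\mathcal B}\Sigma_k(B). \tag{6}$$

Indeed, evaluation at $R^\star$ is feasible, so (6) forces $\ell(|R-R^\star|^2)=0$ at every optimum. The Cauchy–Schwarz inequality then gives $\ell(R_i)=R_i^\star$.

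### B. Forms and smoothing

A *form on $B$* is a function $q(y;z)$ of $y\in SO(d)^B$ and $z\in(\mathbb R^{d\times d})^B$ that is a quadratic form in $z$, with bounded measurable coefficients in $y$. We define

$$\|q\|=\sup_{y,\ |z|=1}|q(y;z)|,\qquad q^\circ(y)=q(y;\phi(y)).$$

A form is *polynomial* if its coefficients lie in $\mathcal P_D(B)$.

**Lemma 1:** For $k\ge C$ and every $B$ there is a linear operator $\mathcal K$ on forms on $B$ with the following properties.

1. If $q$ involves only the vertices in $S\subseteq B$, then $\mathcal Kq$ is the same whether it is computed on $S$ or on $B$.
2. If $q(y;z)\ge0$ for all $y,z$, then $(\mathcal Kq)^\circ\in\Sigma_k(B)$.
3. If $|B|\le2$, then $\mathcal K$ is a bijection on polynomial forms, and these satisfy $\|\mathcal K^{-1}q-q\|\le Ck^{-2}\|q\|$.

*Proof:* See Appendix A. ■

## III. EXACTNESS FOR WELL-CONDITIONED PROBLEMS

### A. The cost as a form

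Translating each variable preserves $\Lambda$, $\mu$ and the cones $\Sigma_k(B)$. We therefore assume that $R_i^\star=I$ for all $i$.

**Lemma 2:** There are polynomial forms $a_e$ on $e$ such that $F-F^\star=\sum_ea_e^\circ$ and $\sum_{e\ni i}\|a_e\|\le C\Lambda$ for all $i$.

*Proof:* Expand a polynomial representative of $f_e$ in the entries of $\phi$. Factoring two entries out of each monomial of degree at least two gives

$$f_e=f_e(I)+\sum_{i\in e}\langle H_{e,i},\phi_i\rangle+a_e^\circ .$$

These choices can be made linearly on the finite-dimensional space $\mathcal P_D(e)$, so $|H_{e,i}|$ and $\|a_e\|$ are at most $C\|f_e\|_\infty$. Since $I$ is a critical point, $H_i=\sum_{e\ni i}H_{e,i}$ is symmetric. By (4), $\langle H_i,\phi_i\rangle=-\frac12\langle H_i,\phi_i^T\phi_i\rangle$. Adding $-\frac12\langle H_i,z_i^Tz_i\rangle$ to $a_{\{i\}}$ completes the proof. ■

After rescaling $F$, the form $a=\sum_ea_e$ satisfies

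$$\sum_{e\ni i}\|a_e\|\le1\ \text{ for all }i,\qquad a^\circ\ge\mu|\phi|^2, \tag{7}$$

with $c/\kappa\le\mu\le1$.

### B. Certificates on a tree decomposition

A *tree decomposition* of $G$ assigns a bag $B_t$ to each node of a tree. Every $e\in\mathcal E$ must lie in a bag, and the bags containing any given vertex must form a subtree. We say that it has *type* $(m,\nu)$ if each bag has at most $m$ vertices and each vertex lies in at most $\nu$ bags. A chain has a decomposition of type $(2,2)$.

Fix such a decomposition and polynomial forms $a_e$ satisfying (7). Assign each $a_e$, and each term $-\frac\mu2|z_i|^2$, to one bag that contains its vertices. Let $a_t$ be the sum of the terms assigned to $B_t$, and put

$$\eta=\frac{\mu}{4\nu},\qquad b_t=a_t-\eta|z_{B_t}|^2 .$$

Then $\sum_tb_t^\circ\ge\frac\mu4|\phi|^2$. Moreover, the sum $b'$ of any subfamily of the $b_t$, viewed as a form on the union of their bags, satisfies

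$$\|b'\|\le2,\qquad |b'(y;z)-b'(I;z)|\le C|\phi(y)|\,|z|^2. \tag{8}$$

Both bounds follow from (7). For the second we use that $a_e$ has Lipschitz constant at most $C\|a_e\|$ in $y$, by finite dimensionality.

Root the tree. Let $S_t$ be the intersection of $B_t$ with its parent bag, and let $S_t=\emptyset$ at the root. Let $V_t$ be the union of the bags in the subtree rooted at $t$, and let $b^t$ be the sum of the $b_s$ over this subtree. For rotations $y_{S_t}$ and skew-symmetric matrices $\xi_{S_t}$ define

$$u_t(y_{S_t})=\min\,(b^t)^\circ(y),\qquad h_t(\xi_{S_t})=\min\, b^t(I;\xi).$$

The minima are over the rotations, respectively the skew-symmetric matrices, indexed by $V_t\setminus S_t$.

**Lemma 3:** The function $h_t$ is a quadratic form with $|h_t(\xi)|\le2|\xi|^2$. If $\rho=|\phi_{S_t}(y)|$, then

$$|u_t(y)|\le2\rho^2,\qquad |u_t(y)-h_t(\operatorname{sk}\phi_{S_t}(y))|\le C\mu^{-3/2}\rho^3 .$$

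*Proof:* Extend $y$ by $I$ outside $V_t$. The terms $b_s$ outside the subtree involve no vertex of $V_t\setminus S_t$, so by (8) they contribute at most $2\rho^2$ to $\sum_s b_s^\circ$. Hence

$$(b^t)^\circ(y)\ge\tfrac\mu4|\phi(y)|^2-2\rho^2 .$$

Taking $y_i=I$ off $S_t$ shows that $u_t\le2\rho^2$. Thus $|u_t|\le2\rho^2$, and every minimizer has $|\phi|\le4\rho/\sqrt\mu$.

Substituting $y_i=\exp(s\xi_i)$ and letting $s\to0$ gives the analogous inequality for $b^t(I;\xi)$. This quadratic form is therefore positive definite in the eliminated variables, and $h_t$ is its Schur complement. As before, $|h_t|\le2|\xi_{S_t}|^2$, and the minimizer has $|\xi|\le4|\xi_{S_t}|/\sqrt\mu$.

Put $\zeta=5\rho/\sqrt\mu$. If $|\phi(y)|\le\zeta$, $|\xi|\le\zeta$ and $|\phi(y)-\xi|\le\zeta^2$, then (8) gives

$$|(b^t)^\circ(y)-b^t(I;\xi)|\le C\zeta^3 .$$

We apply this twice. First let $y$ be a minimizer for $u_t$ and let $\xi=\operatorname{sk}\phi(y)$. The hypotheses hold by (4), so $h_t\le u_t+C\zeta^3$. Next let $\xi$ be the minimizer for $h_t(\operatorname{sk}\phi_{S_t})$, and let $y_i=\exp\xi_i$ off $S_t$. The hypotheses hold by (4) and the bounds $|\exp\xi_i-I|\le|\xi_i|$ and $|\exp\xi_i-I-\xi_i|\le|\xi_i|^2/2$. So $u_t\le h_t+C\zeta^3$. ■

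**Proposition 1:** Suppose that (7) holds, that the decomposition has type $(m,\nu)$, and that $k\ge C\sqrt m\,\nu^4\mu^{-7/2}$. Then

$$a^\circ-\tfrac\mu2|\phi|^2\in\sum_t\Sigma_k(B_t).$$

*Proof:* *Step 1: partial minima as forms.* Define a form on $S_t$ by

$$W_t(y;z)=h_t(\operatorname{sk}z)+\omega_t(y)|z|^2,\qquad \omega_t(y)=\frac{u_t(y)-h_t(\operatorname{sk}\phi(y))}{|\phi(y)|^2},$$

with $\omega_t(I)=0$. At the root $W_t=0$. By Lemma 3,

$$W_t^\circ=u_t,\qquad\|W_t\|\le6,\qquad|\omega_t|\le C\mu^{-3/2}|\phi_{S_t}| .$$

With $s$ ranging over the children of $t$, consider the form on $B_t$ given by

$$q_t=a_t+\sum_sW_s-W_t .$$

A vertex of $B_t$ lies in at most $\nu-1$ of the sets $S_s$ and $S_t$. Hence $\|q_t\|\le M:=6\nu$.

The sets $V_s\setminus S_s$ are disjoint from each other and from $B_t$. Combining minimizers for the children therefore gives $b_t^\circ+\sum_su_s\ge u_t$. In the same way, $b_t(I;\xi)+\sum_sh_s\ge h_t$ for skew-symmetric $\xi$. Writing $\phi=\phi_{B_t}(y)$, we obtain

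$$q_t(y;\phi)\ge\eta|\phi|^2, \tag{9}$$

$$q_t(y;\xi)\ge\big(\eta-C\nu\mu^{-3/2}|\phi|\big)|\xi|^2\quad\text{for skew-symmetric }\xi. \tag{10}$$

*Step 2: positivity in all directions.* Define two nonnegative forms on $B_t$:

$$N_1=\sum_{i\in B_t}|y_i^Tz_i+z_i^T|^2,\qquad N_2=|\phi|^2|z|^2-\langle\phi,z\rangle^2 .$$

They satisfy $N_1^\circ=N_2^\circ=0$. Put

$$\theta=8M^2/\eta,\qquad r=c\,\eta\mu^{3/2}/\nu,\qquad\lambda=\theta/r^2 .$$

Here $c$ is chosen so small that $r\le1$, that $\theta r^2\le\eta/4$, and that the factor in (10) is at least $\eta/2$ whenever $|\phi|\le r$. We claim that

$$q_t+\lambda(N_1+N_2)\ge\tfrac\eta8|z|^2\quad\text{for all }y,z. \tag{11}$$

Fix $y$, and suppose that $q_t\ge\frac\eta2|z|^2$ on a subspace $U$. Write $z=z'+z''$ with $z'\in U$ and $z''\perp U$. Then

$$q_t(y;z)\ge\tfrac\eta2|z'|^2-2M|z'||z''|-M|z''|^2\ge\tfrac\eta4|z|^2-\theta|z''|^2 .$$

If $|\phi|\ge r$, take $U=\mathbb R\phi$, as (9) allows. Then $|z''|^2=N_2/|\phi|^2\le N_2/r^2$, which gives (11).

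If $|\phi|<r$, take $U$ to be the skew-symmetric tuples, as (10) allows. Since $z_i+z_i^T=(y_i^Tz_i+z_i^T)-\phi_i^Tz_i$, we have $|z''|^2\le\frac12N_1+\frac12r^2|z|^2$. This again gives (11).

*Step 3: smoothing.* Let $p_t=a_t+\lambda(N_1+N_2)$. The identity

$$N_2=\sum_{i,j\in B_t}\big(|\phi_i|^2|z_j|^2-\langle\phi_i,z_i\rangle\langle\phi_j,z_j\rangle\big)$$

shows that $p_t$ is a sum of polynomial forms, each on at most two vertices. The norms of those that involve a given vertex add up to at most $C\lambda m$. Applying $\mathcal K^{-1}$ term by term gives a form $\tilde p_t$ with $\mathcal K\tilde p_t=p_t$ and

$$\|\tilde p_t-p_t\|\le C\lambda m/k^2 .$$

Since $\lambda/\eta\le C\nu^8\mu^{-7}$, the hypothesis on $k$ makes this at most $\eta/8$. By (11), the form $\tilde p_t+\sum_sW_s-W_t$ is nonnegative. Lemma 1 now gives

$$a_t^\circ+\sum_s(\mathcal KW_s)^\circ-(\mathcal KW_t)^\circ\in\Sigma_k(B_t).$$

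Sum over $t$. By the first part of Lemma 1, each $(\mathcal KW_t)^\circ$ is the same function in the two bags where it occurs. These terms cancel, leaving $\sum_ta_t^\circ=a^\circ-\frac\mu2|\phi|^2$. ■

### C. Beyond bounded treewidth

It is enough for $G$ to have good tree decompositions after a few vertices are deleted, provided that no vertex is deleted too often.

**Theorem 1:** Let $Y_1,\dots,Y_L\subseteq V$ be such that every vertex lies in at most $\alpha L$ of these sets. Suppose that each graph $G-Y_l$ has a tree decomposition of type $(m,\nu)$, and let $\mathcal B$ consist of all their bags. Then (5) is exact for every instance of (1) whose condition number satisfies

$$\alpha\le c/\kappa\qquad\text{and}\qquad k\ge C\sqrt m\,\nu^4\kappa^{7/2}.$$

The choice $L=1$, $Y_1=\emptyset$, $\alpha=0$ is allowed.

*Proof:* Normalize as in (7). Let $a^l$ be obtained from $a$ by setting $y_i=I$ and $z_i=0$ for $i\in Y_l$. An edge term with one deleted endpoint becomes a vertex term, and $a^l$ satisfies (7) on $G-Y_l$ with the same $\mu$. Let $\bar a_e$ be the average over $l$ of the corresponding modifications of $a_e$. Averaging Proposition 1 gives

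$$\sum_e\bar a_e^\circ-\tfrac\mu2(1-\alpha)|\phi|^2\in\sum_B\Sigma_k(B). \tag{12}$$

Each $e$ meets at most $2\alpha L<L$ of the deleted sets. It therefore lies in some bag, and $\|a_e-\bar a_e\|\le4\alpha\|a_e\|$. The polynomial form

$$q_e=a_e-\bar a_e+8\alpha\|a_e\|\,|z_e|^2$$

is at least $4\alpha\|a_e\|\,|z_e|^2$ and has norm at most $12\alpha\|a_e\|$. For $k\ge C$, Lemma 1 shows that $\mathcal K^{-1}q_e$ is nonnegative, and hence that $q_e^\circ\in\Sigma_k(e)$. Adding these functions to (12) and using (7), we get

$$a^\circ-\big(\tfrac\mu2(1-\alpha)-8\alpha\big)|\phi|^2\in\sum_B\Sigma_k(B).$$

For $\alpha\le\mu/64$ the coefficient is positive, so (6) holds. ■

**Corollary 1:** Fix $d$ and $D$, and let $\kappa_0\ge2$. In each case below there is a relaxation (5), depending only on $G$ and $\kappa_0$, that is exact for all instances with $\kappa\le\kappa_0$. Its size is at most

1. $n\,\kappa_0^{O(1)}$, if $G$ has bounded degree and bounded treewidth;
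2. $n\,\kappa_0^{O(\kappa_0)}$, if $G$ has bounded degree and excludes a fixed minor, as planar graphs do;
3. $n\,\kappa_0^{O(\kappa_0^s)}$, if $G$ is a subgraph of the lattice $\mathbb Z^s$ with $s$ fixed.

*Proof:* A graph of treewidth $\tau$ and maximum degree at most $\Delta\ge1$ has a tree decomposition of type $((9\tau+7)\Delta(\Delta+1),\,2)$ [19]. This gives the first case.

If $G$ excludes a fixed minor, then for every $L\ge2$ its vertices can be partitioned into $L$ sets such that deleting any one of them leaves treewidth $O(L)$ [20]. Take $L=\lceil C\kappa_0\rceil$ and use [19] again.

In the third case, let $Y_l$ consist of the vertices with some coordinate congruent to $l$ modulo $L=\lceil Cs\kappa_0\rceil$. Then we may take $\alpha= s/L$. The components of $G-Y_l$ have at most $L^s$ vertices and serve as bags.

In all cases there are at most $2Ln$ nonempty bags. The sizes follow from Theorem 1 and the bound $(k+1)^{d^2m}$ on each block. ■

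## IV. RANDOMLY PERTURBED PROBLEMS

We first show that a random linear term produces quadratic growth. This is a continuous counterpart of the winner-gap estimate of Beier and Vöcking [21].

**Lemma 4:** Let $\bar F$ and $X$ be continuous maps from $SO(d)^V$ to $\mathbb R$ and $\mathbb R^N$ respectively, with $|X|\equiv\varrho$. Put $F_g=\bar F+\langle g,X\rangle$, where $g\sim\mathcal N(0,\sigma^2I_N)$, and let $\gamma>0$. With probability at least $1-2\gamma\varrho\sqrt N/\sigma-2\gamma^2\varrho^2/\sigma^2$, there is an $R^\star$ such that

$$F_g(R)-F_g(R^\star)\ge\gamma|X(R)-X(R^\star)|^2\quad\text{for all }R. \tag{13}$$

*Proof:* Let $\mathcal G$ be the closed set of those $g$ for which (13) holds for some $R^\star$. Choose a minimizer of $F_g$ measurably in $g$, and let $x(g)$ be its image under $X$. Put $\Psi(g)=g-2\gamma x(g)$. Since $|X|$ is constant, $F_{\Psi(g)}$ differs by a constant from $F_g+\gamma|X-x(g)|^2$. Hence $\Psi(g)\in\mathcal G$.

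Optimality gives $\langle g-g',x(g)-x(g')\rangle\le0$, so $|\Psi(g)-\Psi(g')|\ge|g-g'|$. The inverse of $\Psi$ on its image is thus $1$-Lipschitz and does not increase Lebesgue measure. If $\pi$ is the density of $g$, it follows that

$$\int_{\mathcal G}\pi\ \ge\int\pi(\Psi(g))\,dg\ \ge\int\pi(g)\Big(1-\frac{2\gamma\varrho|g|}{\sigma^2}-\frac{2\gamma^2\varrho^2}{\sigma^2}\Big)dg .$$

Finally, $\mathbb E|g|\le\sigma\sqrt N$. ■

Introduce a reference vertex $o$ with $R_o=I$. Let $\mathcal T$ consist of edges of $G$ and pairs $(o,i)$, and suppose that it forms a connected graph on $V\cup\{o\}$. We consider

$$F=\bar F+\sigma\sum_{(i,j)\in\mathcal T}\langle Z_{ij},R_i^TR_j\rangle, \tag{14}$$

where the $Z_{ij}$ have independent standard Gaussian entries. If $\mathcal T$ is the star at $o$, this perturbs the vertex terms. For a connected problem involving only relative rotations, we take $o$ to be the vertex that is held fixed and perturb the edges.

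**Theorem 2:** Let $0<\sigma,\delta\le1$, and let $\bar F$ be any instance of (1) with $\Lambda\le1$. Let $\mathcal B$ be a tree decomposition of $G$ with at most $n$ bags. If $k\ge C(n/(\sigma\delta))^{26}$, then (5) is exact for (14) with probability at least $1-\delta$. In particular, on graphs of bounded treewidth, size polynomial in $n/(\sigma\delta)$ suffices.

For the filtering problem (2) with $T\ge1$, $w_t\le1$ and $A_t=\bar A_t+\sigma Z_t$, where $|\bar A_t|\le1$ and the $Z_t$ are independent standard Gaussian matrices, the bags $\{t,t+1\}$ and any order $k\ge C(T/(\sigma\delta))^4$ suffice.

*Proof:* Apply Lemma 4 to $X=(R_i^TR_j)_{(i,j)\in\mathcal T}$, for which $N=d^2|\mathcal T|$ and $\varrho^2=d|\mathcal T|$. With $\gamma=c\sigma\delta/|\mathcal T|$, inequality (13) holds with probability at least $1-\delta/2$. We also have

$$|R_j-R_j^\star|\le|R_i-R_i^\star|+|R_i^TR_j-R_i^{\star T}R_j^\star| .$$

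Summing along paths from $o$ gives $|R-R^\star|^2\le n^2|X(R)-X(R^\star)|^2$, so $\mu\ge\gamma/n^2$.

Since $|\mathcal T|\le n^2$, with probability at least $1-\delta/2$ all $|Z_{ij}|$ are at most $C\sqrt{\log(2n/\delta)}$. In that event $\Lambda\le Cn\sqrt{\log(2n/\delta)}$. When both events occur, $\kappa\le C(n/(\sigma\delta))^6$. Now apply Theorem 1 with $\alpha=0$ and $m,\nu\le n$.

For filtering, take $X(R)=R$. The same argument gives $\mu\ge c\sigma\delta/T$ and $\Lambda\le C\sqrt{\log(2T/\delta)}$, and Theorem 1 applies with $m=\nu=2$. ■

The ensemble of [1, Section V-A] is the case $w_t=1$, $\bar A_t=0$, $\sigma=1$.

## V. LIMITS FOR DISCRETE-TIME FILTERING

### A. No relaxation is always exact

A *spectrahedral shadow* is a linear image of the feasible set of a semidefinite program. The cost (2) is a linear function of the tuple

$$\big((R_t)_{t=0}^T,\ (\operatorname{tr}R_t^TR_{t+1})_{t=0}^{T-1}\big).$$

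By a *semidefinite relaxation* of (2) we mean the minimization of this linear function over a fixed spectrahedral shadow that contains all such tuples. This includes (5) and the relaxations of [1].

Call a family of functions on a set *liftable* if all its members are sums of squares from one finite-dimensional space $U$ of real functions. We use the following result, together with the standard fact that closures and dual cones of spectrahedral shadows are again spectrahedral shadows.

**Fact** (Scheiderer [18, Theorem 3.4], composed with a semialgebraic section)**:** The affine functions that are nonnegative on a spectrahedral shadow form a liftable family on that set, and $U$ can be chosen to consist of semialgebraic functions.

**Lemma 5:** Let $\mathcal F$ be liftable on $\Omega$, and fix a sequence of maps $\Phi_j:\Omega'\to\Omega$. The finite pointwise limits of sequences $f_j\circ\Phi_j$, with $f_j\in\mathcal F$, form a liftable family on $\Omega'$.

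*Proof:* Let $r=\dim U$ and fix a nonprincipal ultrafilter. Let $U'$ be the space of limits, along this ultrafilter, of pointwise bounded sequences $u_j\circ\Phi_j$ with $u_j\in U$. Every $(r+1)\times(r+1)$ determinant of evaluations of elements of $U'$ is a limit of vanishing determinants. Hence $\dim U'\le r$. Each $f_j$ is a sum of $r$ squares from $U$. If $f_j\circ\Phi_j$ converges, these $r$ sequences are pointwise bounded, so the limit is a sum of squares from $U'$. ■

We now realize quartic polynomials as limits of filtering problems. Let $\mathcal Q$ consist, up to additive constants, of the polynomials

$$Q(v)=\sum_{t=1}^6(g_tv_t^4+b_tv_t^2+c_tv_t)+\sum_{t=1}^5w_t(2v_t-v_{t+1})^2,\qquad g_t,w_t>0 .$$

Since the $b_t$ are arbitrary, the coefficients of the $v_t^2$ are arbitrary, and those of the $v_tv_{t+1}$ are arbitrary negative numbers.

Label twelve consecutive rotations $R_1,S_1,\dots,R_6,S_6$. Let $J=e_2e_1^T-e_1e_2^T$ and $\Pi=J^TJ$. Define

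$$\Gamma(R,S)=|2R-S-I|^2+|(R-I)(I-\Pi)|^2,$$

$$F_\varepsilon=\sum_{t=1}^6\Big(\frac{g_t\Gamma(R_t,S_t)}{2\varepsilon^4}+\frac{b_t|R_t-I|^2}{2\varepsilon^2}+\frac{c_t(R_t)_{21}}\varepsilon\Big)+\sum_{t=1}^5\frac{w_t|S_t-R_{t+1}|^2}{2\varepsilon^2}.$$

Expanding the squares shows that $F_\varepsilon$ has the form (2) with $T=11$, up to a constant. Let $\Phi_\varepsilon(v)$ be the point with $R_t=\exp(\varepsilon v_tJ)$ and $S_t=R_t^2$. This map does not depend on $Q$.

**Lemma 6:** As $\varepsilon\to0$, we have $F_\varepsilon\circ\Phi_\varepsilon\to Q$ pointwise and $\min F_\varepsilon\to\min Q$. Every sequence of minimizers has a subsequence along which $(R_t-I)/\varepsilon\to v_t^\star J$ and $(S_t-I)/\varepsilon\to2v_t^\star J$, where $v^\star$ minimizes $Q$.

*Proof:* See Appendix B. ■

A *chain quartic* is a polynomial

$$P(x)=p_1(x_1)+p_2(x_2)+p_3(x_3)-\beta_1x_1x_2-\beta_2x_2x_3,$$

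where $\beta_1,\beta_2>0$ and each $p_t$ is a quartic with positive leading coefficient. Call it *centered* if, in each $p_t$, the cubic coefficient is smaller in absolute value than four times the leading coefficient.

**Lemma 7:** There is a chain quartic with minimum zero that is not a sum of squares of polynomials.

*Proof:* See Appendix C. ■

**Theorem 3:** Let $d\ge2$ and $T\ge11$. Every semidefinite relaxation of (2) has value strictly below the true minimum for some weights $w_t>0$ and matrices $A_t$.

*Proof:* Suppose not. By the Fact, the functions $F-\min F$ with $F$ of the form (2) are liftable. We may assume that $T=11$, by setting $A_t=0$ and restricting to $R_t=R_{11}$ for $t>11$. By Lemmas 5 and 6, the family $\{Q-\min Q:Q\in\mathcal Q\}$ is liftable.

Let $P$ be a centered chain quartic. We can write

$$p_t(x)=g_t'(x-1)^4+g_t''(x+1)^4+r_t(x)$$

with $g_t',g_t''>0$ and $\deg r_t\le2$. For $K>0$ define $Q_K\in\mathcal Q$ by

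$$Q_K=\sum_{t=1}^3\Big(g_t'v_{2t-1}^4+g_t''v_{2t}^4+r_t(v_{2t}-1)+K(v_{2t}-v_{2t-1}-2)^2\Big)-\sum_{t=1}^2\beta_t(v_{2t}-1)(v_{2t+1}+1). \tag{15}$$

The substitution $v_{2t-1}=x_t-1$, $v_{2t}=x_t+1$ turns $Q_K$ into $P$. The polynomial is coercive even for $K=0$, so $\min Q_K\to\min P$ as $K\to\infty$. By Lemma 5, the centered chain quartics with minimum zero are liftable, say by a space $U$.

We may take $U$ to consist of semialgebraic functions. To see this, consider the cone of polynomials of degree at most four that are sums of squares from $U$. It is a spectrahedral shadow, and so is its dual cone, which contains all point evaluations. Apply the Fact to the dual cone and restrict to the point evaluations.

Semialgebraic functions are analytic on a dense open set. Choose $x^0\in(-1,1)^3$ near which all elements of $U$ are analytic. Choose a basis $u_1,\dots,u_r$ of their germs at $x^0$ whose lowest-order Taylor forms $\hat u_i$, of degrees $d_i$, are linearly independent.

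Let $P$ be the polynomial of Lemma 7. For small $\varepsilon$, the chain quartic $P((x-x^0)/\varepsilon)$ is centered. Hence, on the unit ball, $P(x)$ is a sum of $r$ squares of linear combinations of the functions $\varepsilon^{-d_i}u_i(x^0+\varepsilon x)$. These functions converge uniformly to the independent polynomials $\hat u_i$, so the coefficients of the combinations stay bounded. Passing to a subsequence writes $P$ as a sum of squares of polynomials, a contradiction. ■

### B. The order must grow with the condition number

**Theorem 4:** Let $d\ge2$ and $T=11$. For all sufficiently large $\kappa_0$, all $k\le c\sqrt{\kappa_0}$ and every choice of bags, (5) fails to be exact for some instance of (2) with $\kappa\le\kappa_0$.

*Proof:* Dilate the polynomial of Lemma 7 so that it is centered. Sums of squares of bounded degree form a closed cone. So for large $K$, the polynomial $Q=Q_K$ of (15) is such that $Q-\min Q$ is not a sum of squares. For the same reason there is $\gamma>0$ such that

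$$Q-\min Q+10\gamma|v-v^\star|^2 \tag{16}$$

is not a sum of squares for any of the minimizers $v^\star$ of $Q$, which form a compact set.

Let $(R^\star,S^\star)$ minimize $F_\varepsilon$, and put

$$F=F_\varepsilon+\gamma\varepsilon^{-2}\big(|R-R^\star|^2+|S-S^\star|^2\big).$$

Up to a constant, this is an instance of (2) with $\Lambda\le C\varepsilon^{-4}$ and $\mu\ge\gamma\varepsilon^{-2}$. Thus $\kappa\le C\varepsilon^{-2}$. If the theorem fails, then (5) is exact for these instances along a sequence with $\varepsilon\to0$ and $k\varepsilon\to0$.

Haar measure is strictly feasible for (5), so semidefinite duality gives $F-F^\star=\sum_jp_j^2$ with $p_j\in\mathcal P_k(V)$. Consider the positive semidefinite kernels

$$H_\varepsilon(v,v')=\sum_jp_j(\Phi_\varepsilon(v))\,p_j(\Phi_\varepsilon(v')).$$

Their diagonals are at most $C(1+|v|)^4$ and, by Lemma 6, converge to (16) along a subsequence. By Cauchy–Schwarz, $|H_\varepsilon|\le C(1+|v|)^2(1+|v'|)^2$.

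Each $H_\varepsilon$ is a trigonometric polynomial with frequencies $O(k\varepsilon)$. For small $k\varepsilon$ it therefore equals its convolution with a fixed Schwartz function whose Fourier transform is $1$ near the origin. The kernels are thus locally equicontinuous, and a subsequence converges locally uniformly. The limit has Fourier transform supported at the origin, so it is a polynomial. A positive semidefinite polynomial kernel has a positive semidefinite coefficient matrix. Its diagonal (16) is then a sum of squares, a contradiction. ■

## VI. CONCLUSION

For fixed $d$ and $D$, instances with bounded condition number on lattices and on bounded-degree minor-free graphs have exact semidefinite relaxations of linear size. Randomly perturbed instances of bounded treewidth have, with high probability, exact relaxations of polynomial size. For filtering with $T\ge11$, no single relaxation is exact for all data.

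The exponents in our upper bounds are far too large to guide computation. For filtering with $T\ge 11$ the worst-case order lies between $c\kappa^{1/2}$ and $C\kappa^{7/2}$, and we do not know the correct exponent.

## REFERENCES

[1] J. Saunderson, P. A. Parrilo, and A. S. Willsky, "Semidefinite relaxations for optimization problems over rotation matrices," in *Proc. IEEE Conf. Decision and Control*, 2014.

[2] A. S. Bandeira, N. Boumal, and A. Singer, "Tightness of the maximum likelihood semidefinite relaxation for angular synchronization," *Math. Program.*, vol. 163, 2017.

[3] D. M. Rosen, L. Carlone, A. S. Bandeira, and J. J. Leonard, "SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group," *Int. J. Robotics Research*, vol. 38, 2019.

[4] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," arXiv:1710.04287.

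[5] H. Waki, S. Kim, M. Kojima, and M. Muramatsu, "Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity," *SIAM J. Optim.*, vol. 17, 2006.

[6] J. B. Lasserre, "Convergent SDP-relaxations in polynomial optimization with sparsity," *SIAM J. Optim.*, vol. 17, 2006.

[7] M. Marshall, "Representations of non-negative polynomials having finitely many zeros," *Ann. Fac. Sci. Toulouse Math.*, vol. 15, 2006.

[8] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy," *Math. Program.*, vol. 146, 2014.

[9] "Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy," arXiv:2612.20930.

[10] J. Nie, Z. Qu, X. Tang, and L. Zhang, "A characterization for tightness of the sparse Moment-SOS hierarchy," arXiv:2406.06882.

[11] M. Korda, V. Magron, and R. Ríos-Zertuche, "Convergence rates for sums-of-squares hierarchies with correlative sparsity," arXiv:2303.14824.

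[12] K. Fang and H. Fawzi, "The sum-of-squares hierarchy on the sphere and applications in quantum information theory," *Math. Program.*, vol. 190, 2021.

[13] D. Grimm, T. Netzer, and M. Schweighofer, "A note on the representation of positive polynomials with structured sparsity," *Arch. Math.*, vol. 89, 2007.

[14] J. Agler, J. W. Helton, S. McCullough, and L. Rodman, "Positive semidefinite matrices with a given sparsity pattern," *Linear Algebra Appl.*, vol. 107, 1988.

[15] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, 1994.

[16] H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, and C. Dan, "Bilu–Linial stability, certified algorithms and the independent set problem," in *Proc. European Symp. Algorithms*, 2019.

[17] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

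[18] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, vol. 2, 2018, arXiv:1612.07048.

[19] H. L. Bodlaender, "A note on domino treewidth," *Discrete Math. Theor. Comput. Sci.*, vol. 3, 1999.

[20] E. D. Demaine, M. Hajiaghayi, and K. Kawarabayashi, "Algorithmic graph minor theory: Decomposition, approximation, and coloring," in *Proc. IEEE Symp. Foundations of Computer Science*, 2005.

[21] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[22] A. A. Ahmadi, C. Dibek, and G. Hall, "Sums of separable and quadratic polynomials," *Math. Oper. Res.*, vol. 48, 2023.

## APPENDIX

### A. Proof of Lemma 1

We use a Jackson kernel. For $g\in SO(d)$ define $\vartheta\in[0,\pi]$ by $\cos\vartheta=\operatorname{tr}(g)/d$. Then $\vartheta$ is comparable to $|g-I|$. With $j=\lceil k/d^2\rceil$, put

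$$p_0(g)=\Big(\frac{\sin(j\vartheta/2)}{j\sin(\vartheta/2)}\Big)^{2d^2}.$$

This is a polynomial in $\operatorname{tr}g$ of degree $d^2(j-1)\le k-1$. It is at least $c$ for $\vartheta\le1/j$, and at most $C\min\{1,(j\vartheta)^{-2d^2}\}$ everywhere.

For $s\le\pi$, the set $\{\vartheta\le s\}$ has measure comparable to $s^N$, where $N=d(d-1)/2$. Hence $\int p_0^2\ge cj^{-N}$. Since $4d^2>N+2$, summing over dyadic shells gives $\int p_0^2\vartheta^2\le Cj^{-N-2}$. A multiple $p$ of $p_0$ therefore satisfies

$$\int p^2=1,\qquad\int p(g)^2|g-I|^2\,dg\le Ck^{-2},\qquad p(g^T)=p(g).$$

Define

$$(\mathcal Kq)(x;z)=\int q(y;z)\prod_{i\in B}p(y_ix_i^T)^2\,dy .$$

The first property follows from $\int p^2=1$.

For the second, put $z=\phi(x)$. For each $y$, the integrand is then a positive semidefinite quadratic form in the entries of $\phi(x)\prod_ip(y_ix_i^T)$, and these entries lie in $\mathcal P_k(B)$. Integrating the corresponding Gram matrices proves the claim.

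For the third, note that $\mathcal K$ sends a coefficient $h\in\mathcal P_D(B)$ to $\mathbb E\,h(gx)$, where the $g_i$ are independent with density $p^2$. This function again lies in $\mathcal P_D(B)$. For $|B|\le2$, Taylor's formula, (4) and finite dimensionality give

$$|h(gx)+h(g^Tx)-2h(x)|\le C\|h\|_\infty|g-I|^2 .$$

Since $g$ and $g^T$ have the same law, $\|\mathcal Kq-q\|\le Ck^{-2}\|q\|$ on polynomial forms. For $k\ge C$, the Neumann series gives the inverse and the stated bound. ■

### B. Proof of Lemma 6

If $S=R^2$, then $2R-S-I=-(R-I)^2$. Together with $|J|^2=|J^2|^2=2$, this gives $F_\varepsilon\circ\Phi_\varepsilon\to Q$. Hence $\limsup\min F_\varepsilon\le\min Q$.

For the lower bound, write $\phi=R-I$, $\psi=S-I$ and $\chi=2\phi-\psi$. By (4),

$$\tfrac12(\chi+\chi^T)=-\phi^T\phi+\tfrac12\psi^T\psi . \tag{17}$$

Taking traces gives $\operatorname{tr}\chi=|\phi|^2-2\langle\phi,\chi\rangle+\frac12|\chi|^2$. Thus $|\phi|^2\le C|\chi|$, and so $\Gamma\ge c|\phi|^4$.

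The function $F_\varepsilon$ vanishes at the identity, so its minimum is at most zero. At a minimizer we must then have $|\phi_t|=O(\varepsilon)$ and $\Gamma(R_t,S_t)=O(\varepsilon^4)$. Along a subsequence, $\phi_t/\varepsilon$ converges to a skew-symmetric matrix $\xi_t$ with $\xi_t(I-\Pi)=0$. Hence $\xi_t=v_t^\star J$ for some $v_t^\star$, and $\psi_t/\varepsilon\to2v_t^\star J$.

By (17), the symmetric part of $\chi_t/\varepsilon^2$ tends to $(v_t^\star)^2\Pi$. Therefore $\liminf\Gamma(R_t,S_t)/(2\varepsilon^4)\ge(v_t^\star)^4$. The other terms of $F_\varepsilon$ converge to the corresponding terms of $Q(v^\star)$. So $\liminf\min F_\varepsilon\ge Q(v^\star)\ge\min Q$ along the subsequence, which proves the remaining claims. ■

### C. Proof of Lemma 7

We start from a sextic in two variables. Nonnegative polynomials of this shape that are not sums of squares appear in [22]; we give a direct construction.

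Let $h$ be the polynomial of degree at most five that matches the values and first derivatives of $3|x|^{4/3}$ at $x=1,2,3$. Let $\varpi=(x-1)^2(x-2)^2(x-3)^2$. The quotient $(h-3|x|^{4/3})/\varpi$ is bounded on $\mathbb R$, and $\min_y(y^4-4xy)=-3|x|^{4/3}$. So for large $K$ the polynomial

$$P_0(x,y)=h(x)+K\varpi(x)+y^4-4xy$$

is nonnegative and vanishes at $(x,x^{1/3})$ for $x=1,2,3$.

Suppose that $P_0=|g|^2$ for a polynomial vector $g$. The Newton polygon of $P_0$ forces $g=g_2y^2+g_1(x)y+g_0(x)$, with $g_2$ constant and $g_1$ affine. Comparing the coefficients of $y^4$, $y^3$ and $y^2$ gives

$$|g_2|^2=1,\qquad\langle g_2,g_1\rangle=0,\qquad|g_1|^2+2\langle g_2,g_0\rangle=0 .$$

Thus $\langle g_2,g\rangle=y^2-|g_1(x)|^2/2$. At the three zeros this gives $|g_1(x)|^2=2x^{2/3}$ for $x=1,2,3$. The left side is convex and the right side is strictly concave, a contradiction.

After an increasing affine change of $x$, we obtain a polynomial

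$$P_1(X,y)=\tfrac83X^6+r(X)+q(y)-\beta Xy$$

that has minimum zero and is not a sum of squares. Here $\deg r\le4$, $q$ is a monic quartic, and $\beta>0$.

It remains to produce the sextic term from quartics. Put $s=x+x'$, $w=x'-x$ and $u=w-s^2/4$. Direct expansion gives

$$H(x',x):=x^4+x'^4+\tfrac43(x^3-x'^3)+2(x-x')^2=\tfrac{16}9u^2+\tfrac18\big(w^2-\tfrac43u\big)^2+\tfrac23s^2w^2 .$$

So $H$ vanishes only at the origin. Near the origin $H\ge c(u^2+s^6)$, and at infinity $H$ grows like $x^4+x'^4$. Hence $H\ge c\min\{x^6,x^4\}$.

For small $\varepsilon$, the polynomial

$$P_\varepsilon(x',x,y)=\varepsilon^{-6}H(x',x)+r(x/\varepsilon)+q(y)-\beta xy/\varepsilon$$

is a chain quartic. By the lower bound on $H$, its minimizers have $X=x/\varepsilon$ and $y$ bounded, and $H=O(\varepsilon^6)$. At these points $u=O(\varepsilon^3)$, $s=2\varepsilon X+O(\varepsilon^2)$ and $w=\varepsilon^2X^2+O(\varepsilon^3)$. Therefore

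$$\varepsilon^{-6}H\ge\tfrac23\varepsilon^{-6}s^2w^2=\tfrac83X^6+o(1),$$

and $\liminf\min P_\varepsilon\ge0$.

On the surface $s=2\varepsilon X$, $w=\varepsilon^2X^2$, the polynomial $P_\varepsilon$ becomes a polynomial in $(X,y)$ of degree at most eight that converges coefficientwise to $P_1$. In particular $\min P_\varepsilon\to0$. If $P_\varepsilon-\min P_\varepsilon$ were a sum of squares for arbitrarily small $\varepsilon$, then $P_1$ would be one too, since sums of squares of bounded degree form a closed cone. So for small $\varepsilon$, the chain quartic $P_\varepsilon-\min P_\varepsilon$ has the required properties. ■
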